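\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bigO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Optimal Block-Sample MAC-Bayes and PAC-Bayes\\ Generalization Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The block-sample MAC-Bayes bounds of Frey, Zhu and Gastpar control generalization through a divergence $I$ that involves only $m$ of the $n$ training samples at a time. For the binary KL and squared comparators, they contain a penalty of order at least $1/m$ even when $I=0$. We remove this penalty. For every $m\ge2$ and every algorithm that ignores the order of its samples, we replace the term $\log(2\sqrt m)/m$ of the binary KL bound by $2/n+\sqrt{8I/(m(m-1))}$. The same holds for arbitrary algorithms if $I$ is averaged over all blocks. For the squared generalization gap we obtain the optimal order $1/n+(I+\sqrt I)/m$, with three constants none of which can be lowered. This improves the bounds of Harutyunyan et al.\ and resolves a problem they left open. We then determine the best high-probability bound in terms of $I$, up to a universal factor, for all $2\le m<n$, all $I>0$ and all error probabilities $\delta\le1/20$. The upper bound also holds for subgaussian losses.
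\end{abstract}

\section{Introduction}
\label{sec:intro}
A learning algorithm $P_{W|S}$ turns a \emph{training set} $S=(Z_1,\dots,Z_n)$, drawn i.i.d.\ from a distribution $P_Z$, into a \emph{hypothesis} $W$. Given a loss function $\ell$, the learner can compute the \emph{empirical loss} $\hat L(w,S):=\frac1n\sum_{i=1}^n\ell(w,Z_i)$, but is interested in the \emph{population loss} $L(w):=\E_{P_Z}\ell(w,Z)$. We write
\[
G:=L(W)-\hat L(W,S),\qquad \bar G:=\E_{P_{W|S}}G
\]
for the \emph{generalization gap} of one draw of the algorithm and for its posterior average. All spaces are standard Borel, logarithms are natural, and $\MI$ denotes mutual information.

Classical PAC-Bayes bounds control $\bar G$ through the KL divergence between $P_{W|S}$ and a \emph{prior} $Q_W$. This divergence is often infinite for deterministic algorithms. One remedy is to look at a part of the data at a time. For a \emph{block} $U\subseteq[n]:=\{1,\dots,n\}$, let $P_{W|S_U}$ be the conditional distribution of $W$ given $S_U:=(Z_i)_{i\in U}$, and put
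\begin{equation}
\label{eq:def}
D_U:=\E_{P_{S_U}}D(P_{W|S_U}\|Q_W),\qquad I_m:=\binom nm^{-1}\sum_{|U|=m}D_U .
\end{equation}
The best prior is $Q_W=P_W$, for which $D_U=\MI(W;S_U)$. The main theorem of \citet{frey2026} states, after a rescaling of its parameter $\lambda>0$, that
\begin{equation}
\label{eq:fzg}
\E_{P_S}\,d\big(\E_{P_{W|S}}\hat L(W,S),\E_{P_{W|S}}L(W)\big)\le\frac1\lambda\left(\frac{\bar D}m+\frac{\log\Phi_m(\lambda m)}m\right),
\end{equation}
where:
\begin{itemize}
\item $d$ is a jointly convex \emph{comparator function}.
\item $\bar D:=\frac1J\sum_{j=1}^JD_{U_j}$ for a partition of $[n]$ into $J=n/m$ blocks $U_1,\dots,U_J$ of size $m$. If the algorithm ignores the order of its samples, or shuffles them before training, then $\bar D=I_m$. In general, $I_m$ is the average of $\bar D$ over all partitions.
\item $\Phi_m(\lambda')$ is an upper bound for $\E_{P_Z^mQ_W}\exp\big(\lambda'd(\hat L(W,S'),L(W))\big)$, where $S'$ is a sample of size $m$.
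\end{itemize}
For losses in $[0,1]$ and the binary KL function $\kl(r\|s):=r\log\frac rs+(1-r)\log\frac{1-r}{1-s}$, they deduce
\begin{equation}
\label{eq:fzg-kl}
\E_{P_S}\,\kl\big(\E_{P_{W|S}}\hat L(W,S)\,\big\|\,\E_{P_{W|S}}L(W)\big)\le\frac{\bar D}m+\frac{\log(2\sqrt m)}m .
\end{equation}

We call the second summand in \eqref{eq:fzg} and \eqref{eq:fzg-kl} the \emph{block penalty}. It charges the learner for the fluctuations of an average of $m$ losses, although $\hat L$ is an average of $n$ losses. Comparators that are affine in $\hat L$ avoid it, but positive and negative gaps can then cancel, so the resulting bounds say little about an individual training run. For the squared comparator, Jensen's inequality shows that the penalty contributes at least $1/(4m)$ to \eqref{eq:fzg}, for every $\lambda$ and every $\Phi_m$ that is valid for all losses in $[0,1]$.

In this paper, we determine what the block divergence $I_m$ implies about the size of the gap. Our contributions are as follows.
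\begin{itemize}
\item We remove the block penalty for every $m\ge2$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:comparator}). The resulting order is $1/n+(I_m+\sqrt{I_m})/m$. Sections~\ref{sec:example} and~\ref{sec:optimizing} compare it with earlier bounds, and give a scenario in which the rate improves from $n^{-1/2}$ to $n^{-3/4}$ after every bound has been optimized over $m$.
\item We prove a high-probability bound in terms of $I_m$ for subgaussian losses (Theorem~\ref{thm:tail}). We also strengthen \eqref{eq:fzg}, under its own assumptions, to an exponential inequality (Proposition~\ref{prop:exp}).
\item We prove matching lower bounds, both in probability and in expectation (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}). They also show that, for algorithms without symmetry, the penalty cannot be removed if only one partition is used.
\end{itemize}

\section{Related works}
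\label{sec:related}
PAC-Bayes bounds with a general comparator are due to \citet{germain2009}, and the name MAC-Bayes for their versions in expectation is due to \citet{grunwald2021}. The mutual information bounds of \citet{russo2016} and \citet{xu2017} were localized to single samples by \citet{bu2020} and to random subsets by \citet{negrea2019}. For the mean gap $\E G$, single samples give the tightest bounds of this kind; see \citet{harutyunyan2021} and \citet{hellstrom2024}. A separate line of work changes the information measure to a conditional one \citep{steinke2020,wang2023,lu2026}. Our method can be combined with this (Remark~\ref{rem:cmi}).

Apart from \citet{frey2026}, the closest works are \citet{harutyunyan2021} and \citet{harutyunyan2022}. For losses in $[0,1]$ they give, respectively,
\begin{equation}
\label{eq:har}
\E G^2\le\frac{I_m+\log3}m\qquad\text{and}\qquad\E G^2\le\frac1n+2\sqrt{\frac{I_m}m}\quad(m\ge2).
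\end{equation}
The first is stated there for $m=n$ and noted for general $m$. The second is stated with the average over blocks outside the root, which makes no difference when all blocks have the same divergence. \citet{harutyunyan2022} show that no vanishing bound exists for $m=1$. They also observe that their bound is weaker than the first one at $m=n$, and leave its improvement open. To our knowledge, \eqref{eq:fzg} and \eqref{eq:har} are the best available bounds on the fluctuations of the gap in terms of block divergences. On the high-probability side, \citet[Theorem~2]{frey2026} use a rare overfitting event to exclude a general conversion of \eqref{eq:fzg} into a fast bound with logarithmic dependence on $1/\delta$. For the full sample, the role of the ratio $\MI(W;S)/\delta$ was established by \citet{bassily2018}.

Our proofs borrow several tools. Conditioning on a few variables in order to decorrelate the others is known as pinning or correlation rounding \citep{montanari2008,raghavendra2012}, and it also underlies information-theoretic de Finetti theorems \citep{gavalakis2021}. The reduction to binary losses is in the spirit of \citet{maurer2004}. The passage from $\kl$ to other comparators follows \citet{foong2021} and \citet{hellstrom2024}. When $I_m=0$, the losses are $m$-wise independent given $W$. Tail bounds for this case are classical \citep{bellare1994,schmidt1995}, and lower bounds were given by \citet{bun2015} and \citet{derksen2024}. Theorems~\ref{thm:tail} and~\ref{thm:lower} extend these results, up to constants in the deviation, to marginals with a positive KL divergence from independence. Our lower bound uses the technique of \citet{odonnell2018} for cancelling Fourier coefficients through duality and hypercontractivity.

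\section{Block-sample MAC-Bayes bounds without the block penalty}
\label{sec:main}
This section contains our main bound and its version for general comparators. The block size need not divide $n$.

\begin{theorem}[Block-sample bounds without the block penalty]
\label{thm:main}
Let $\ell$ take values in $[0,1]$ and let $2\le m\le n$. Then, for every algorithm and every prior,
\begin{align}
\label{eq:main-kl}
\E_{P_{S,W}}\kl\big(\hat L(W,S)\,\big\|\,L(W)\big)&\le\frac{I_m}m+\frac2n+\sqrt{\frac{8I_m}{m(m-1)}},\\
\label{eq:main-sq}
\E_{P_{S,W}}G^2&\le\frac{I_m}{2m}+\frac1{4n}+\frac12\sqrt{\frac{I_m}{m(m-1)}}.
\end{align}
By Jensen's inequality, the same bounds hold for the left hand side of \eqref{eq:fzg-kl} and for $\E\bar G^2$, respectively.
\end{theorem}

\begin{proof}
We reveal the losses of a random block one at a time and follow the growth of their divergence. The first differences of this divergence control the conditional bias of the remaining losses, and the second differences control their conditional correlation.

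We may assume $I_m<\infty$. Put $q:=L(W)$ and draw an independent uniform permutation $\pi$ of $[n]$. Given $(W,S,\pi)$, draw independent bits $X_i\sim\Ber(\ell(W,Z_{\pi(i)}))$ for $i\in[n]$. Given $(W,S)$, these bits are exchangeable with mean $\hat L(W,S)$. If $(W,S)$ were drawn from $Q_WP_S$ instead, they would be i.i.d.\ $\Ber(q)$ given $W$. Now $D_U=D(P_{W,S_U}\|Q_WP_{S_U})$. We apply the data processing inequality for fixed $\pi$, average over $\pi$ by convexity, and drop the term $D(P_W\|Q_W)$ from the chain rule. This gives
\begin{equation}
\label{eq:bits}
\E\,D\big(P_{X_1,\dots,X_m|W}\,\big\|\,\Ber(q)^m\big)\le I_m .
\end{equation}

For $0\le j\le m-1$, let $\F_j$ be generated by $W,X_1,\dots,X_j$, and define
\[
\theta_j:=\Prob(X_{j+1}=1\mid\F_j),\qquad\Delta_j:=\E\,\kl(\theta_j\|q).
\]
Expanding the logarithms shows that every $[0,1]$-valued $T$ with $\E[T|\F_j]=\theta_j$ satisfies
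\begin{equation}
\label{eq:comp}
\E\,\kl(T\|q)=\Delta_j+\E\,\kl(T\|\theta_j).
\end{equation}
Given $\F_j$, the bits $X_{j+1},\dots,X_n$ are exchangeable. For $j\le m-2$ we can therefore take $T=\theta_{j+1}$, and obtain
\[
c_j:=\Delta_{j+1}-\Delta_j=\E\,\kl(\theta_{j+1}\|\theta_j)=\MI(X_{j+1};X_{j+2}\mid\F_j)\ge0 .
\]
By the chain rule, \eqref{eq:bits} becomes
\begin{equation}
\label{eq:chain}
I_m\ge\sum_{j=0}^{m-1}\Delta_j=m\Delta_0+\sum_{j=0}^{m-2}(m-1-j)c_j .
\end{equation}
The weights $w_j:=(m-1-j)/\binom m2$, $0\le j\le m-1$, sum to one and decrease to $w_{m-1}=0$. They satisfy
\begin{equation}
\label{eq:weights}
\sum_{j=0}^{m-2}w_j\Delta_j\overset{(a)}{\le}\frac{I_m}m,\qquad
\sum_{j=0}^{m-2}w_j\sqrt{c_j}\overset{(b)}{\le}\sqrt{\frac{2I_m}{m(m-1)}},\qquad
\sum_{j=0}^{m-2}\frac{w_j}{n-j}\overset{(c)}{\le}\frac2n,
\end{equation}
where (a) follows from \eqref{eq:chain} and Chebyshev's sum inequality because $\Delta_j$ is nondecreasing, (b) follows from \eqref{eq:chain} and the concavity of the root, and (c) uses $(m-1-j)/(n-j)\le(m-1)/n$.

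To prove \eqref{eq:main-kl}, fix $j\le m-2$ and let $T_j$ be the average of $X_{j+1},\dots,X_n$. Then
\[
\E\,\kl(\hat L(W,S)\|q)\overset{(d)}{\le}\E\,\kl(T_j\|q)\overset{\eqref{eq:comp}}{=}\Delta_j+\E\,\kl(T_j\|\theta_j)\overset{(e)}{\le}\Delta_j+\frac1{n-j}+2\sqrt{c_j},
\]
where (d) is Jensen's inequality with $\E[T_j|W,S]=\hat L(W,S)$, and (e) is Lemma~\ref{lem:bits} of Appendix~\ref{app:main}, applied given $\F_j$ and followed by the concavity of the root. Averaging with the weights $w_j$ and using \eqref{eq:weights} gives \eqref{eq:main-kl}.

To prove \eqref{eq:main-sq}, we use exchangeability to write, for each $j\le m-2$,
\[
\E(X_1-q)(X_2-q)=\E(\theta_j-q)^2+\E\,\Cov(X_{j+1},X_{j+2}\mid\F_j)\overset{(f)}{\le}\frac{\Delta_j}2+\sqrt{\frac{c_j}8},
\]
where (f) uses Pinsker's inequality and Lemma~\ref{lem:bits}. By \eqref{eq:weights}, the left hand side is at most
$\rho:=\frac{I_m}{2m}+\frac12\sqrt{I_m/(m(m-1))}$. Moreover, $\E(X_1-q)^2\le\frac14+\frac{\Delta_0}2\le\frac14+\rho$. Hence
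\[
\E G^2\le\E(T_0-q)^2=\frac1n\E(X_1-q)^2+\frac{n-1}n\E(X_1-q)(X_2-q)\le\frac1{4n}+\rho.\qedhere
\]
\end{proof}

\begin{remark}[Comparison]
Since $\sqrt{I_m/2}\le I_m/2+1/4$, the right hand side of \eqref{eq:main-sq} is at most $(I_m+1/2)/m$. It is thus always below the first bound in \eqref{eq:har}. It is also below the second whenever that bound is at most $1$. For $I_m\le1$, the better of the two has order $1/n+\min\{1/m,\sqrt{I_m/m}\}$, and we reduce this to $1/n+\sqrt{I_m}/m$.

When $\bar D=I_m$, the bounds \eqref{eq:fzg-kl} and \eqref{eq:main-kl} have the same first term. Our remainder is of smaller order than the block penalty if $m\to\infty$ and $I_m=o(\log^2m)$, or if $m$ is fixed, $n\to\infty$ and $I_m\to0$. If $I_m$ is much larger than $\log^2m$, the remainder in \eqref{eq:fzg-kl} is the smaller one, but both are then negligible compared with $I_m/m$.
\end{remark}

\begin{remark}[Loss differences]
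\label{rem:cmi}
The proof uses $I_m$ only through \eqref{eq:bits}. In the supersample setting of \citet{steinke2020} and \citet{wang2023}, test loss minus training loss equals $G':=\frac1n\sum_i\varepsilon_i\Gamma_i$, where the $\varepsilon_i$ are independent uniform selection signs and the $\Gamma_i\in[-1,1]$ are loss differences. Draw $X_i$ with mean $(1+\varepsilon_{\pi(i)}\Gamma_{\pi(i)})/2$, set $q=1/2$, and omit $W$ from $\F_j$. These bits would be i.i.d.\ and fair if $\varepsilon$ and $\Gamma$ were independent. So \eqref{eq:bits} holds with the average $I_m'$ of $\MI(\Gamma_U;\varepsilon_U)$ over $|U|=m$, and we get $\E G'^2\le2I_m'/m+1/n+2\sqrt{I_m'/(m(m-1))}$.
\end{remark}

The next corollary is the counterpart of \eqref{eq:fzg} for a general comparator. Its proof is in Appendix~\ref{app:main}.

\begin{corollary}
\label{cor:comparator}
Under the assumptions of Theorem~\ref{thm:main}, let $d$ be jointly convex, let $\lambda>0$, and put $\Lambda(\lambda):=\sup\{\lambda d(r,s)-\kl(r\|s):\kl(r\|s)<\infty\}$. Then
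\[
\E_{P_S}\,d\big(\E_{P_{W|S}}\hat L(W,S),\E_{P_{W|S}}L(W)\big)\le\frac1\lambda\left(\frac{I_m}m+\Lambda(\lambda)+\frac2n+\sqrt{\frac{8I_m}{m(m-1)}}\right).
\]
Furthermore, $\Lambda(\lambda)\le\frac1N\log\Phi_N(\lambda N)$ for every $N\ge1$ and every $\Phi_N$ that is valid for all losses in $[0,1]$.
\end{corollary}

At the price of the last two terms, the divergence can thus be evaluated on small blocks and the moment generating function on arbitrarily large ones.

\section{Example: Gaussian mean estimation revisited}
\label{sec:example}
We return to the example of \citet{frey2026}, in which $Z_i\sim\mathcal N(\mu,1)$, $W$ is the sample mean, and $\ell(w,z)=\min\{(w-z)^2,1\}$. For $|U|=m<n$, the distribution $P_{W|S_U}$ is Gaussian with mean $\mu+\frac1n\sum_{i\in U}(Z_i-\mu)$ and variance $(n-m)/n^2$. Their prior $\mathcal N(\mu,(n-m)/n^2)$ therefore gives $\bar D=I_m=m/(2(n-m))$, and \eqref{eq:main-kl} reads
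\[
\E\,\kl\big(\hat L(W,S)\,\big\|\,L(W)\big)\le\frac1{2(n-m)}+\frac2n+\frac2{\sqrt{(m-1)(n-m)}} .
\]
For $2\le m\le n/2$ this has order $1/\sqrt{mn}$, while \eqref{eq:fzg-kl} has order $(\log m)/m$. In particular, the new bound vanishes for a constant block size. Table~\ref{tab:numbers} shows the values at an intermediate block size.\footnote{We use Pinsker's inequality in the form $\kl(r\|s)\ge2(r-s)^2$. The factor $1/4$ under the root in the mean-gap bound of \citet[Corollary~1]{frey2026} should accordingly read $1/2$.}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Bound & $\E\,\kl$ & $\E\bar G^2$\\
\midrule
\citet{frey2026}, \eqref{eq:fzg-kl} and Pinsker's inequality & $4.1\cdot10^{-3}$ & $2.1\cdot10^{-3}$\\
\citet{harutyunyan2021}, \eqref{eq:har} & -- & $1.1\cdot10^{-3}$\\
\citet{harutyunyan2022}, \eqref{eq:har} & -- & $1.4\cdot10^{-3}$\\
Theorem~\ref{thm:main} & $6.6\cdot10^{-5}$ & $1.2\cdot10^{-5}$\\
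\bottomrule
\end{tabular}
\caption{Bounds for Gaussian mean estimation with $n=10^6$ and $m=10^3$.}
\label{tab:numbers}
\end{table}

\section{Optimizing the block size}
\label{sec:optimizing}
Following \citet{frey2026}, suppose that $\bar D=I_m=\Theta(m^\gamma/n)$ and $m=\Theta(n^\alpha)$. We take $\gamma\ge1$ and $0\le\alpha\le1/\gamma$. Substitution gives the rates in Table~\ref{tab:rates}. The rate of Theorem~\ref{thm:main} is strictly better than both earlier rates whenever $0<\alpha<1/\gamma$.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Bound for $\E\bar G^2$ & General rate & $\gamma=1$, $\alpha=1/2$\\
\midrule
\citet{frey2026}; \citet{harutyunyan2021} & $n^{-\alpha}$ & $n^{-1/2}$\\
\citet{harutyunyan2022} & $n^{-\alpha/2-(1-\alpha\gamma)/2}$ & $n^{-1/2}$\\
Theorem~\ref{thm:main} & $n^{-\alpha-(1-\alpha\gamma)/2}$ & $n^{-3/4}$\\
\bottomrule
\end{tabular}
\caption{Convergence rates for $I_m=\Theta(m^\gamma/n)$ and $m=\Theta(n^\alpha)$.}
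\label{tab:rates}
\end{table}

If the power law holds for the whole range of $\alpha$, the optimum lies at an endpoint, where our rate agrees with one of the earlier ones. If $\gamma<2$ and the divergence is controlled only up to an intermediate block size, the gain survives the optimization. The following variant of Section~\ref{sec:example} shows that this can happen.

Let $n=M^2$ and attach to each sample an independent label $\omega_i$, uniform on the circle $\mathbb R/\mathbb Z$. The algorithm outputs the sample mean together with $H\omega$, where $H$ is the $(n-M)\times n$ matrix with entries $H_{ai}=i^{a-1}$. The loss ignores the added components. Any $n-M$ columns of $H$ form a nonsingular Vandermonde matrix with integer entries, and such a matrix preserves the uniform distribution on the torus. For $|U|\le M$, the vector $H\omega$ is therefore uniform and independent of $S_U$ and the sample mean, so $D_U$ is unchanged if the prior is uniform on the added component. For $|U|>M$, the value of $S_U$ confines $H\omega$ to a null set, so $D_U\ge\MI(W;S_U)=\infty$.

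Only block sizes $m\le\sqrt n$ give finite bounds here, and every prior has $I_m\ge\frac12\log\frac n{n-m}\ge\frac m{2n}$. Hence \eqref{eq:fzg-kl} and both bounds in \eqref{eq:har} are $\Omega(n^{-1/2})$ for every block size and prior. Theorem~\ref{thm:main} with $m=M$ gives $\bigO(n^{-3/4})$.

\section{On the possibility of block-sample PAC-Bayes bounds}
\label{sec:tail}
We now turn to bounds that hold with probability $1-\delta$, and ask: \emph{How large can the $(1-\delta)$-quantile of the gap be if $I_m\le I$?} The answer is given by
\begin{equation}
\label{eq:tstar}
t^*=t^*(n,m,I,\delta):=\sqrt{\frac I{m\delta}}+\min_{\substack{2\le k\le m\\k\text{ even}}}\delta^{-1/k}\left(\sqrt{\frac kn}+I^{1/(2k)}\sqrt{\frac km}\right).
\end{equation}
We write $\|\cdot\|_k$ for the $L^k$ norm.

\begin{theorem}[Block-sample PAC-Bayes bounds]
\label{thm:tail}
Assume that $\E_{P_Z}\exp(\lambda(\ell(w,Z)-L(w)))\le\exp(\sigma^2\lambda^2/2)$ for all $w$ and all $\lambda\in\mathbb R$, where $\sigma>0$. Let $2\le m\le n$, and let $I>0$ satisfy $I_m\le I$. For every even $k$ with $2\le k\le m$, there are nonnegative functions $A,B$ of $(W,S)$ with $|G|\le A+B$ and
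\begin{equation}
\label{eq:decomp}
\|A\|_k\le11\sigma\left(\sqrt{\frac kn}+I^{1/(2k)}\sqrt{\frac km}\right),\qquad\|B\|_2\le\sigma\sqrt{\frac{12I}m}.
\end{equation}
Consequently, for every $\delta\in(0,1)$,
\begin{equation}
\label{eq:tail}
P_{S,W}\big(|G|>16\sigma t^*\big)\le\delta\qquad\text{and}\qquad P_S\big(\E_{P_{W|S}}|G|>16\sigma t^*\big)\le\delta .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:tail}. We divide the sample into groups of about $m/k$ points, so that each monomial of degree $k$ in the group means depends on one block only. Truncated group means are handled through their $k$-th moment, and the large values are collected in $B$.

\begin{remark}
The case $k=2$ of \eqref{eq:decomp} gives $\E G^2=\bigO\big(\sigma^2(1/n+(I_m+\sqrt{I_m})/m)\big)$, which extends \eqref{eq:main-sq} to unbounded losses up to a constant. If $k:=2\lceil\frac12\log\frac1\delta\rceil\le m$ and $I\le\delta(m/n)^k$, then $t^*\le n^{-1/2}+2e\sqrt{k/n}$, which is the rate for a hypothesis chosen independently of the data. Intermediate values of $k$ matter too. For $m=\sqrt n$, $I=n^{-2}$ and $\delta=n^{-1/2}$, the choice $k=4$ gives order $n^{-3/8}$, whereas Markov's inequality applied to \eqref{eq:main-sq} gives $n^{-1/4}$.
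\end{remark}

The term $\sqrt{I/(m\delta)}$ is due to rare training sets, which an expected divergence hardly notices. A complexity term that depends on the data can notice them. The exponential inequality technique of \citet{zhang2006} and \citet{hellstrom2020} yields such a term.

\begin{proposition}
\label{prop:exp}
In the setting of \eqref{eq:fzg}, assume $\bar D<\infty$ and define
\[
C(S):=\frac1J\sum_{j=1}^J\E_{P_{W|S}}\log\frac{\mathrm dP_{W|S_{U_j}}}{\mathrm dQ_W}(W).
\]
Then $\E_{P_S}C(S)=\bar D$ and
\begin{equation}
\label{eq:exp}
\E_{P_S}\exp\Big(\lambda m\,d\big(\E_{P_{W|S}}\hat L(W,S),\E_{P_{W|S}}L(W)\big)-C(S)\Big)\le\Phi_m(\lambda m).
\end{equation}
\end{proposition}

The proof is also in Appendix~\ref{app:tail}. Jensen's inequality turns \eqref{eq:exp} into \eqref{eq:fzg}. Markov's inequality shows that, with probability at least $1-\delta$, the comparator is at most $\big(C(S)+\log\Phi_m(\lambda m)+\log\frac1\delta\big)/(\lambda m)$. This is compatible with the impossibility results of \citet{frey2026}, because $C(S)$ is random and integrates the block densities against the full posterior $P_{W|S}$.

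\section{On the impossibility of further improvement}
\label{sec:lower}
In this section, we show that $t^*$ has the right order in all four parameters at once.

\begin{theorem}
\label{thm:lower}
Let $2\le m<n$, $I>0$ and $0<\delta\le1/20$. Then one can choose a loss with values in $\{0,1\}$, a sample distribution, an algorithm and a prior such that:
\begin{enumerate}
\item $D_U\le I$ for every block $U$ of size $m$.
\item With probability greater than $\delta$, we have $G=\bar G\ge\frac1{720}\min\{1,t^*(n,m,I,\delta)\}$.
\end{enumerate}
\end{theorem}

Losses in $[0,1]$ satisfy the assumption of Theorem~\ref{thm:tail} with $\sigma=1/2$. For such losses, the worst $(1-\delta)$-quantile of the gap therefore lies between $\frac1{720}\min\{1,t^*\}$ and $\min\{1,8t^*\}$. For example, $I=m/n$ guarantees a mean gap of order $n^{-1/2}$, but for $n\ge20$ it permits a constant gap with probability above $1/n$. This is the phenomenon that \citet[Theorem~2]{frey2026} exhibit with probability $1/(n\log n)$.

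The proof is in Appendix~\ref{app:lower}. It first shows that any distribution on sign vectors can be approximated by the training losses of a learner. It then plants a rare bias in a uniform vector and cancels the low-order correlations by which a block could detect it. The same appendix proves the following statements about bounds in expectation.

\begin{corollary}
\label{cor:lower}
Consider losses with values in $[0,1]$ and $2\le m<n$.
\begin{enumerate}
\item For every $I>0$, the supremum of $\E\bar G^2$ over all learning scenarios with $I_m\le I$ is within universal constant factors of $\min\{1,\,1/n+(I+\sqrt I)/m\}$. The same holds for $\E G^2$ and, if $I\le m$, for the left hand sides of \eqref{eq:fzg-kl} and \eqref{eq:main-kl}.
\item If constants $a,b,c$ are such that $\E\bar G^2\le aI_m/m+b/n+c\sqrt{I_m/(m(m-1))}$ always holds, then $a\ge1/2$, $b\ge1/4$ and $c\ge1/2$. Thus each constant in \eqref{eq:main-sq} is optimal.
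\item For any fixed partition into blocks of size $m$, there is a sequence of scenarios with $\bar D\to0$ and $\E\bar G^2\to1/(4m)$.
\end{enumerate}
\end{corollary}

\section{Conclusions and limitations}
We have removed the block penalty from block-sample MAC-Bayes bounds, and have found the optimal order of the second moment and of the quantiles of the gap for a given block divergence. Three limitations remain. \textbf{(a)} The gain concerns the fluctuations of the gap. We do not improve the known bounds for the mean gap $\E G$. \textbf{(b)} For algorithms that depend on the order of the samples, Theorems~\ref{thm:main} and~\ref{thm:tail} use the average over all blocks, which can exceed the value for a well-chosen partition. By Corollary~\ref{cor:lower}, one partition does not suffice. Like $\bar D$, the quantities $I_m$ and $C(S)$ depend on $P_Z$ and have to be bounded for the problem at hand. \textbf{(c)} Only the constants in \eqref{eq:main-sq} are shown to be optimal. Those in Theorems~\ref{thm:tail} and~\ref{thm:lower} are far apart, and the extremal algorithms are artificial, so better bounds may hold for specific classes of learners.

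\appendix

\section{Proof details for Section~\ref{sec:main}}
\label{app:main}

\subsection{A lemma on exchangeable bits}
\begin{lemma}
\label{lem:bits}
Let $X_1,\dots,X_N$ be exchangeable bits with $N\ge2$, let $T$ be their average, and let $c:=\MI(X_1;X_2)$. Then
\[
\E\,\kl(T\|\E T)\le\frac1N+2\sqrt c\qquad\text{and}\qquad|\Cov(X_1,X_2)|\le\sqrt{c/8}.
\]
\end{lemma}
\begin{proof}
The total variation distance between the distribution of $(X_1,X_2)$ and the product of its marginals is $2|\Cov(X_1,X_2)|$. The second claim is thus Pinsker's inequality.

For the first, we may assume that $p_x:=\Prob(X_1=x)>0$ for $x=0,1$. Put $R_{xy}:=\Prob(X_1=x,X_2=y)/(p_xp_y)$ and $R_x:=\max\{R_{xx},1\}$. Let $T^{(1)}:=T$ and $T^{(0)}:=1-T$. Then
\[
\E\Big[T^{(x)}\log\frac{T^{(x)}}{p_x}\Big]
\overset{(a)}{\le}p_x\log\frac{\E(T^{(x)})^2}{p_x^2}
=p_x\log\Big(\frac1{Np_x}+\frac{N-1}NR_{xx}\Big)
\overset{(b)}{\le}p_x\log R_x+\frac{1-p_x}N,
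\]
where (a) is Jensen's inequality under the probability measure with density $T^{(x)}/p_x$, and (b) holds because the argument of the logarithm is at most $R_x(1+\frac{1-p_x}{Np_x})$. Summing over $x$ gives $\E\,\kl(T\|\E T)\le1/N+\sum_xp_x\log R_x$.

The function $\varphi(r):=r\log r-r+1$ is nonnegative, and $\varphi(e^s)=\int_0^sve^v\,\mathrm dv\ge s^2/2$ for $s\ge0$. Therefore
\[
c=\sum_{x,y}p_xp_y\varphi(R_{xy})\ge\frac12\sum_x(p_x\log R_x)^2\ge\frac14\Big(\sum_xp_x\log R_x\Big)^2.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:comparator}}
We may assume $I_m<\infty$, so that $\kl(\hat L\|L)$ is almost surely finite. The bound then follows from Jensen's inequality, the pointwise inequality $\lambda d\le\Lambda(\lambda)+\kl$, and \eqref{eq:main-kl}.

For the second claim, let $T$ be the average of $N$ bits and let $\kl(r\|s)<\infty$. The Donsker--Varadhan inequality and the convexity of $d$ give
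\[
\log\Phi_N(\lambda N)\ge\log\E_{\Ber(s)^N}e^{\lambda Nd(T,s)}\ge\lambda N\,\E_{\Ber(r)^N}d(T,s)-N\kl(r\|s)\ge N\big(\lambda d(r,s)-\kl(r\|s)\big).
\]
It remains to take the supremum over $r$ and $s$.

\section{Proofs for Section~\ref{sec:tail}}
\label{app:tail}

\subsection{Proof of Theorem~\ref{thm:tail}}
\paragraph{Grouping and change of measure.}
Let $b:=\lfloor m/k\rfloor$ and $N:=\lfloor n/b\rfloor$. Then $m/2\le kb\le m$, $N\ge k$ and $Nb\ge n/2$. With an independent uniform permutation $\pi$ of $[n]$, define
\[
Y_j:=\frac1{\sigma\sqrt b}\sum_{i=(j-1)b+1}^{jb}\big(L(W)-\ell(W,Z_{\pi(i)})\big),\qquad\bar Y:=\frac1N\sum_{j=1}^NY_j,
\]
so that $G=\frac\sigma{\sqrt b}\E[\bar Y|W,S]$. A subscript $0$ will indicate that $(W,S)$ is drawn from $Q_WP_S$. Under $\Prob_0$ and given $W$, the $Y_j$ are i.i.d., centered and $1$-subgaussian. They thus satisfy the standard estimates
\begin{equation}
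\label{eq:subg}
\E_0[Y_j^2|W]\le1,\qquad\Prob_0(|Y_j|>t\,|\,W)\le2e^{-t^2/2},\qquad\E_0[e^{Y_j^2/4}|W]\le\sqrt2 .
\end{equation}
Any $k$ of the groups are contained in a uniformly distributed block of size $m$. By data processing and convexity, the joint distributions of any $k$ of the $Y_j$ under $\Prob$ and $\Prob_0$ have divergence at most $I$. The Donsker--Varadhan inequality gives
\begin{equation}
\label{eq:dv}
\E f(Y_{j_1},\dots,Y_{j_k})\le I+\log\E_0\exp f(Y_{j_1},\dots,Y_{j_k})
\end{equation}
for every $f$ that is bounded below and all indices $j_1,\dots,j_k$, which may repeat. By the concavity of the logarithm, \eqref{eq:dv} also holds for random indices independent of everything else.

We will also use that, for a nonnegative variable $\xi$, a number $a\ge0$ and an integer $r\ge1$,
\begin{equation}
\label{eq:mom}
\E_0e^\xi\le e^a\quad\Longrightarrow\quad\|\xi\|_{r,0}\le a+r .
\end{equation}
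This follows from $(\xi-a)_+^r\le r!\,e^{\xi-a}$ and $r!\le r^r$.

\paragraph{Truncation.}
Put $\epsilon:=\min\{I,1\}^{1/(2k)}$ and $\tau:=\sqrt{4\log(2/\epsilon^2)}$. Then $e^{-\tau^2/4}=\epsilon^2/2$, and $\epsilon^2\tau^2\le8/e<3$. Let $Y_j':=Y_j\ind_{|Y_j|\le\tau}$ and
\[
T:=\frac1N\sum_jY_j',\qquad p:=\frac1N\sum_j\ind_{|Y_j|>\tau},\qquad V:=\frac1N\sum_jY_j^2 .
\]
By the Cauchy--Schwarz inequality and $p\le1$,
\begin{equation}
\label{eq:split}
|\bar Y|\le|T|+\sqrt{pV}\le|T|+\tau\sqrt p+\sqrt{(V-\tau^2)_+}.
\end{equation}

\paragraph{The last term of \eqref{eq:split}.}
Let $V_k:=\frac1k\sum_{j\le k}Y_j^2$. The $Y_j$ are exchangeable, so Jensen's inequality gives $\E(V-\tau^2)_+\le\E(V_k-\tau^2)_+$. By \eqref{eq:dv}, \eqref{eq:subg} and $e^{x_+}\le1+e^x$,
\[
\frac k4\E(V_k-\tau^2)_+\le I+\log\big(1+2^{k/2}(\epsilon^2/2)^k\big)\le\frac32I .
\]
Hence $B:=\frac\sigma{\sqrt b}\E[\sqrt{(V-\tau^2)_+}\,|\,W,S]$ satisfies $\E B^2\le6\sigma^2I/(kb)\le12\sigma^2I/m$.

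If $I\ge1$, then $\tau<2$ and $|\bar Y|\le\sqrt V\le2+\sqrt{(V-\tau^2)_+}$, so \eqref{eq:decomp} holds with $A:=2\sigma/\sqrt b$. From now on, let $I<1$, so that $I=\epsilon^{2k}$. Let $j_1,\dots,j_k$ be i.i.d.\ uniform on $[N]$.

\paragraph{The middle term of \eqref{eq:split}.}
Let $r:=k/2$. By \eqref{eq:subg}, $\Prob_0(|Y_j|>\tau|W)\le\epsilon^4/2$, and so $\E_0e^{N\tau^2p/4}\le(1+\epsilon^2)^N\le e^{N\epsilon^2}$. Now \eqref{eq:mom} yields $\|\tau^2p\|_{r,0}\le4\epsilon^2+2k/N$.

Let $f$ be the indicator that $|Y_{j_a}|>\tau$ for all $a\le r$. Its mean over the indices is $p^r$, so \eqref{eq:dv} gives $\E p^r\le I+\log(1+(e-1)\E_0p^r)\le I+2\E_0p^r$. Thus
\begin{equation}
\label{eq:p}
\|\tau\sqrt p\|_k^2=\|\tau^2p\|_r\le\tau^2\epsilon^4+2\|\tau^2p\|_{r,0}\le11\epsilon^2+\frac{4k}N .
\end{equation}

\paragraph{The first term of \eqref{eq:split}.}
From $\E_0e^{NV/4}\le2^{N/2}$ and \eqref{eq:mom} we get $\|V\|_{k,0}\le2\log2+4k/N<6$. The product $h:=\prod_{a=1}^kY'_{j_a}$ has mean $T^k$ over the indices. It satisfies $|h|\le\tau^k$ and $\E_0h^2\le\E_0V^k\le6^k$. For $\lambda:=6^{-k/2}\epsilon^k$ we have $\lambda|h|\le1$ and $\lambda^26^k=I$. We apply \eqref{eq:dv} to $\lambda h$ and use $e^x\le1+x+x^2$ for $|x|\le1$ to obtain
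\[
\E T^k\le\E_0T^k+\frac{2I}\lambda=\E_0T^k+2\cdot6^{k/2}\epsilon^k .
\]
As $k$ is even, this implies $\|T\|_k\le\|T\|_{k,0}+\sqrt{12}\,\epsilon$.

Since $Y_j$ is centered under $\Prob_0$, the Cauchy--Schwarz inequality and \eqref{eq:subg} give $|\E_0[T|W]|\le\epsilon^2/\sqrt2$. Symmetrization given $W$, followed by Khintchine's inequality $\|\sum_j\varepsilon_ja_j\|_k\le(k\sum_ja_j^2)^{1/2}$ for independent uniform signs, gives
\[
\big\|T-\E_0[T|W]\big\|_{k,0}\le2\sqrt{k/N}\,\|V\|_{k/2,0}^{1/2}\le\sqrt{24k/N}.
\]
Combining these estimates with \eqref{eq:p}, we find
\[
\big\||T|+\tau\sqrt p\big\|_k\le\Big(\sqrt{11}+\sqrt{12}+\frac1{\sqrt2}\Big)\epsilon+(2+\sqrt{24})\sqrt{\frac kN}\le7.5\Big(\epsilon+\sqrt{\frac kN}\Big).
\]
Therefore $A:=\frac\sigma{\sqrt b}\E[\,|T|+\tau\sqrt p\mid W,S]$ satisfies \eqref{eq:decomp}, because $b\ge m/(2k)$, $Nb\ge n/2$ and $7.5\sqrt2<11$.

\paragraph{Tail bounds.}
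Choose the minimizing $k$ in \eqref{eq:tstar}. By Markov's inequality, with probability at least $1-\delta$,
\[
A+B\le(2/\delta)^{1/k}\|A\|_k+(2/\delta)^{1/2}\|B\|_2\le16\sigma t^*.
\]
This is the first part of \eqref{eq:tail}. The second follows in the same way, since conditional expectation given $S$ increases neither norm.

\subsection{Proof of Proposition~\ref{prop:exp}}
Let $\imath_j$ be the logarithm that appears in the definition of $C(S)$. It is a function of $(W,S_{U_j})$ with mean $D_{U_j}<\infty$, which shows $\E C(S)=\bar D$. By the convexity of $d$ and of the exponential function, the left hand side of \eqref{eq:exp} is at most
\[
\frac1J\sum_{j=1}^J\E_{P_{W,S_{U_j}}}\exp\Big(\lambda m\,d\big(\hat L(W,S_{U_j}),L(W)\big)-\imath_j\Big).
\]
The factor $e^{-\imath_j}$ turns $P_{W,S_{U_j}}$ into the restriction of $Q_WP_Z^m$ to the set where the density is positive. Each summand is therefore at most $\Phi_m(\lambda m)$.

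\section{Proofs for Section~\ref{sec:lower}}
\label{app:lower}
Let $u$ be the uniform distribution on $\{-1,1\}^n$. For a distribution $\nu$ on this cube, $\nu_U$ is its marginal on $U$, and $\bar x$ is the average of the coordinates of $x$. For $\theta\in[-1,1]$, let $\beta_\theta$ be the product distribution with coordinate means $\theta$. Its density with respect to $u$ is $F_\theta(x):=\prod_i(1+\theta x_i)$. We use two published results.
\begin{itemize}
\item A binomial variable with $n$ trials and success probability above $1/n$ is at least its mean with probability greater than $1/4$ \citep{greenberg2014}. For $n\ge3$, this gives
\begin{equation}
\label{eq:gm}
\beta_\theta(\bar x\ge\theta)>1/4\qquad(0\le\theta\le1).
\end{equation}
\item Every polynomial $g$ of degree at most $\kappa$ on the cube satisfies $\|g\|_2\le e^\kappa\|g\|_1$, with norms taken under $u$ \citep[Theorem~9.22]{odonnell2014}.
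\end{itemize}

\subsection{From sign vectors to learning scenarios}
The following construction combines a random codebook with additive secret sharing. The use of a statistic of the whole sample that no small block reveals also appears in \citet{harutyunyan2022}.

\begin{lemma}
\label{lem:realize}
For every distribution $\nu$ on $\{-1,1\}^n$, there is a sequence of learning scenarios and priors, indexed by $K$, each with a loss in $\{0,1\}$ and a function $X=X(S)$ distributed as $\nu$, such that, as $K\to\infty$,
\[
\Prob\big(G=\bar G=\bar X/2\big)\to1\qquad\text{and}\qquad D_U\to D(\nu_U\|u_U)\quad\text{for every }U\ne[n].
\]
\end{lemma}
\begin{proof}
Let $Z_i=(\xi_i,\omega_i)$ be uniform on $\{-1,1\}^K\times\mathbb R/\mathbb Z$. The hypothesis space is $[K]$, the prior is uniform, and $\ell(w,Z_i):=(1-\xi_i(w))/2$, so that $L\equiv1/2$. Let $X$ be a function of $\sum_i\omega_i$ with distribution $\nu$. For $U\ne[n]$, it is independent of $(\xi_1,\dots,\xi_n,\omega_U)$.

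Call $\xi(w):=(\xi_1(w),\dots,\xi_n(w))$ the $w$-th column, and put $\eta:=K^{-1/4}$. Let $E$ be the event that each $x\in\{-1,1\}^n$ occurs among the columns at least $2^{-n}K/(1+\eta)$ times. By Chebyshev's inequality, $\Prob(E)\to1$. On $E$, the algorithm draws $W$ uniformly from $\{w:\xi(w)=X\}$, and then $G=\bar G=\bar X/2$. Outside $E$, it draws $W$ uniformly from $[K]$.

Fix $U\ne[n]$. Define $r:=KP_{W|S_U}(w)$ and $f:=2^{|U|}\nu_U\big((\xi_i(w))_{i\in U}\big)$ as functions of $(w,S_U)$. Then
\[
r\le(1+\eta)2^n\,\Prob(\xi(w)=X\mid S_U)+\Prob(E^c|S_U)=(1+\eta)f+\Prob(E^c|S_U).
\]
Under $Q_WP_{S_U}$, both $r$ and $f$ have mean one, so $\E|r-f|=2\E(r-f)_+\le2\eta+2\Prob(E^c)\to0$. Both take values in $[0,2^{n+1}+1]$, where $x\log x$ is uniformly continuous. Hence $D_U=\E\,r\log r$ converges to $\E f\log f=D(\nu_U\|u_U)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Throughout, $k$ ranges over the even integers in $[2,m]$. Define
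\[
t_1:=\min\Big\{1,\sqrt{\frac I{m\delta}}\Big\},\qquad
t_0:=\min\Big\{1,\ \min_k\delta^{-1/k}\max\Big\{\sqrt{\frac kn},\,I^{1/(2k)}\sqrt{\frac km}\Big\}\Big\}.
\]
Then $\min\{1,t^*\}\le t_1+2t_0\le3\max\{t_0,t_1\}$. By Lemma~\ref{lem:realize} with a large $K$, it suffices to find, for each $t\in\{t_0,t_1\}$, a distribution $\nu$ with
\begin{equation}
\label{eq:goal}
\nu(\bar x\ge t/120)>\delta\qquad\text{and}\qquad D(\nu_U\|u_U)<I\quad\text{for all }|U|=m.
\end{equation}

\paragraph{The case $t=t_1$.}
Take $\theta:=t_1/3$ and $\nu:=(1-4\delta)u+4\delta\beta_\theta$. By \eqref{eq:gm}, $\nu(\bar x\ge\theta)>\delta$. By convexity and $\kl(\frac{1+\theta}2\|\frac12)\le\theta^2$, we have $D(\nu_U\|u_U)\le4\delta m\theta^2\le4I/9$.

\paragraph{The case $t=t_0$ with small deviations.}
For the rest of the proof, put $\theta:=t_0/20$. Suppose first that $n\theta^2\le2\log(1/\delta)$, and let $\theta':=\theta/6$. By the Cauchy--Schwarz inequality and \eqref{eq:gm},
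\[
u(\bar x\ge\theta')\ge\frac{\beta_{\theta'}(\bar x\ge\theta')^2}{\E_uF_{\theta'}^2}>\frac{(1+\theta'^2)^{-n}}{16}\ge\frac{\delta^{1/18}}{16}\ge\delta,
\]
where the last step uses $\delta\le1/20$ and $20^{17/18}>16$. So $\nu=u$ satisfies \eqref{eq:goal}.

\paragraph{The case $t=t_0$ with large deviations: choice of the degree.}
Now suppose that $n\theta^2>2\log(1/\delta)$, and define
\[
a_k:=\delta^2(nt_0^2/k)^k,\qquad b_k:=\delta^2(mt_0^2/k)^k=(m/n)^ka_k .
\]
By the definition of $t_0$, every $k$ satisfies $a_k\le1$ or $b_k\le I$. Let $\kappa$ be the largest even integer in $[0,m]$ such that $a_k\le1$ for all $k\le\kappa$.

We claim that $\kappa\le n\theta^2$. Otherwise, let $k$ be the largest even integer not above $n\theta^2$. Since $n\theta^2>2$, we have $2\le k\le\kappa$ and $k\ge n\theta^2/2>\log(1/\delta)$. But then $a_k\ge\delta^2\,400^k>1$, a contradiction.

We also claim that
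\begin{equation}
\label{eq:high}
(m/n)^k\le I\quad\text{and}\quad b_k\le I\qquad\text{for all even $k$ with }\kappa+2\le k\le m .
\end{equation}
If this range is not empty, then $a_{\kappa+2}>1$. It follows that $b_{\kappa+2}\le I$ and hence $(m/n)^{\kappa+2}\le I$, which implies the first inequality. The second then holds if $a_k\le1$, and otherwise it is the remaining alternative.

\paragraph{Cancelling the low-order correlations.}
Write $x^T:=\prod_{i\in T}x_i$, let $\hat g(T):=\E_u[g\,x^T]$, and let $g^{\le\kappa}$ be the part of $g$ of degree at most $\kappa$. Consider
\[
\phi:=4\delta(F_\theta+F_{-\theta}-2)=8\delta\sum_{T\ne\emptyset,\ |T|\text{ even}}\theta^{|T|}x^T .
\]
We construct a function $\psi$ with $\psi^{\le\kappa}=\phi^{\le\kappa}$ and $\|\psi\|_\infty\le1/2$. If $\kappa=0$, take $\psi=0$. Otherwise, $\kappa\le n\theta^2$ and $a_\kappa\le1$ give
\[
\|\phi^{\le\kappa}\|_2^2\le64\delta^2\sum_{j\le\kappa}\frac{(n\theta^2)^j}{j!}\le64\delta^2\Big(\frac{n\theta^2}\kappa\Big)^\kappa\sum_{j\le\kappa}\frac{\kappa^j}{j!}\le64\Big(\frac e{400}\Big)^\kappa .
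\]
For every polynomial $g$ of degree at most $\kappa$, we therefore have
\[
\big|\E_u[g\,\phi^{\le\kappa}]\big|\le e^\kappa\|g\|_1\|\phi^{\le\kappa}\|_2\le8\Big(\frac{e^3}{400}\Big)^{\kappa/2}\|g\|_1\le\frac12\|g\|_1 .
\]
By the Hahn--Banach theorem, the functional $g\mapsto\E_u[g\,\phi^{\le\kappa}]$ extends to $L^1(u)$ with norm at most $1/2$. The function $\psi$ that represents the extension has the required properties. They are preserved by averaging over coordinate permutations and over $x\mapsto-x$, so we may assume that $\psi$ is invariant under both.

Now define
\[
F:=1+\phi-\psi=(1-8\delta-\psi)+4\delta F_\theta+4\delta F_{-\theta}.
\]
The bracket is nonnegative because $8\delta\le2/5$, and $\E_uF=1$ because $\hat\psi(\emptyset)=\hat\phi(\emptyset)=0$. So $F$ is the density of a distribution $\nu\ge4\delta\beta_\theta$, and \eqref{eq:gm} gives $\nu(\bar x\ge\theta)>\delta$.

\paragraph{Divergence of the blocks.}
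For $T\ne\emptyset$, the coefficient $\hat F(T)$ vanishes unless $|T|$ is even and at least $\kappa+2$. For $|U|=m$, with sums over the even $k\in[\kappa+2,m]$,
\begin{align*}
D(\nu_U\|u_U)&\overset{(a)}{\le}\sum_{\emptyset\ne T\subseteq U}\hat F(T)^2
\overset{(b)}{\le}128\,\delta^2\sum_k\binom mk\theta^{2k}+2\sum_k\frac{\binom mk}{\binom nk}\sum_{T\subseteq[n],\,|T|=k}\hat\psi(T)^2\\
&\overset{(c)}{\le}128\,I\sum_k\Big(\frac e{400}\Big)^k+2I\|\psi\|_2^2\le0.01\,I+0.5\,I<I,
\end{align*}
where (a) bounds the KL divergence by the $\chi^2$ divergence and uses Parseval's identity, (b) uses $(x-y)^2\le2x^2+2y^2$ and the permutation invariance of $\psi$, and (c) uses $\binom mk\le(em/k)^k$, $\binom mk/\binom nk\le(m/n)^k$ and \eqref{eq:high}. This establishes \eqref{eq:goal} and completes the proof.

\subsection{Proof of Corollary~\ref{cor:lower}}
\paragraph{Item 1.}
The upper bounds follow from Theorem~\ref{thm:main} and $|G|\le1$. For the lower bounds, note that
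\[
t^*\ge\sqrt{\frac Im}+\sqrt{\frac2n}+\min\{I,1\}^{1/4}\sqrt{\frac2m},\qquad\text{and hence}\qquad(t^*)^2\ge\frac12\Big(\frac1n+\frac{I+\sqrt I}m\Big).
\]
Theorem~\ref{thm:lower} with $\delta=1/20$ now gives the claim for $\E\bar G^2$. The other three quantities are at least $\E\bar G^2$ by the inequalities of Jensen and Pinsker.

\paragraph{Item 2.}
We apply the supposed bound to the scenarios of Lemma~\ref{lem:realize} and let $K\to\infty$. For $\nu=\beta_\theta$ and for $\nu=(\beta_\theta+\beta_{-\theta})/2$, this yields
\[
\frac{\theta^2}4+\frac{1-\theta^2}{4n}\le\frac{aI}m+\frac bn+c\sqrt{\frac I{m(m-1)}},\qquad I:=D(\nu_{[m]}\|u_{[m]}).
\]
The choice $\theta=0$ gives $b\ge1/4$. For $\nu=\beta_\theta$, we have $I/m=\kl(\frac{1+\theta}2\|\frac12)=\theta^2/2+\bigO(\theta^4)$. Letting $n\to\infty$, then $m\to\infty$, and then $\theta\to0$ gives $a\ge1/2$. For the mixture with $m$ fixed, the density of $\nu_{[m]}$ is $1+\theta^2\sum_{i<j\le m}x_ix_j+\bigO(\theta^4)$, so $I=m(m-1)\theta^4/4+\bigO(\theta^6)$. Letting $n\to\infty$ and then $\theta\to0$ gives $c\ge1/2$.

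\paragraph{Item 3.}
Draw one uniform vector from $\{-1,1\}^m$, copy it into every block of the partition, and let $\nu$ be the resulting distribution. Each $\nu_{U_j}$ is uniform, and $\E_\nu\bar x^2=1/m$. The claim follows from Lemma~\ref{lem:realize}.

\end{document}
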